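# Oryx: Storing Activations in the Weights for Exact SGD at Inference Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation needs activation memory that grows with depth and sequence length. Existing remedies give up the exact gradient, change the architecture, or recompute activations at a cost that grows with depth. This paper introduces *Oryx*, which avoids all three by storing activations inside the weight matrices. The input and output of a layer determine some of its weights, so those weights can be overwritten in the forward pass and solved for in the backward pass.

Suppose that a minibatch has $L$ tokens and the feed-forward width is $k\ge L$. In exact arithmetic, Oryx performs the SGD step within constant factors of both the workspace and the time of inference, at every depth. It requires a rank condition, which we prove holds almost surely throughout the training of unmodified GPT-style transformers.

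We also determine the time–memory tradeoff outside this regime. For hidden size $n$ and features of full rank, a checkpoint costs $n(L-k)_+$ numbers instead of $nL$. For worst-case residual networks it costs $\Theta(L\min\{n,L\})$. The matching lower bound covers all exact algebraic algorithms with black-box access to the nonlinearities, including those that overwrite the weights or use zeroth-order or forward-mode information.

## 1 Introduction

The memory used to fine-tune a language model holds weights, optimizer states, gradients and activations. SGD has no optimizer state, and its in-place implementation, IP-SGD, has no gradient buffer [17]. The activations remain. MeZO [19] removes them by using only forward passes, but the variance of its gradient estimate grows with the number of parameters $d$.

Addax, due to Li et al. [16], applies IP-SGD to sequences shorter than a threshold and MeZO to the rest. Its guarantee for this split sets the mixing weight $\alpha$ to the fraction of long sequences. With zeroth- and first-order batch sizes $K^0$ and $K^1$, the rate after $T$ steps is

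$$O\Big(T^{-1/2}\sqrt{(1-\alpha)^2/K^1+\alpha^2d/K^0}\Big).$$

The dependence on $d$ therefore returns once a constant fraction of the data is long.

Exact methods have other costs. Checkpointing with a fixed number $s$ of stored states slows an $M$-layer network by a factor of order $M^{1/s}$, and this is optimal among checkpointing schedules [12, 13]. Reversible networks [11, 14] avoid the slowdown by changing the architecture. This leaves the following question.

> **Question:** Can an unmodified transformer take an exact SGD step with the workspace and time of inference, up to constants independent of depth? If so, up to what sequence length?

We answer it with Oryx (*OveRwriting laYers for eXact gradients*). Our contributions are the following.

1. **Algorithm design.** Oryx stores each layer's input in that layer's own output matrix. When the features have full column rank, it needs two evaluations and one backward step per layer, and stores nothing per layer outside the weights. For GPT-style transformers this condition holds almost surely, on all minibatches with at most $k$ tokens and at all training steps.

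2. **Guarantees without the rank condition.** In every residual network, a checkpoint can be stored in the weights with only $O(L^2)$ numbers kept outside them. This gives constant overhead for all weights and inputs at depths polynomial in $n/L$.

3. **Optimality.** We prove a lower bound for algorithms that may use all parameter memory as scratch space. It matches both constructions. At inference memory, the overhead changes from constant for $L\le k$ to polynomial in depth for $L\ge(1+\epsilon)k$.

| Method | Workspace | Time | Exact step | Requirement |
|---|---|---|---|---|
| MeZO | $O(1)$ | $O(1)$ | no | none |
| IP-SGD | $\Theta(M)$ | $O(1)$ | yes | none |
| Checkpointing, fixed $s$ | $O(1)$ | $\Theta(M^{1/s})$ | yes | none |
| Logarithmic checkpointing | $O(\log M)$ | $O(\log M)$ | yes | none |
| Reversible networks | $O(1)$ | $O(1)$ | yes | invertible layers |
| **Oryx** | $O(1)$ | $O(1)$ | yes | $L\le k$, full rank |

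*Table 1: Cost of one step relative to inference. Workspace is the memory used beyond the parameters.*

Related work is discussed in Appendix B.

## 2 Notations and Preliminaries

### 2.1 Notations

A minibatch of $L$ tokens is embedded as $h_0\in\mathbb R^{n\times L}$. The network has $M$ blocks,

$$h_m=\chi_m(h_{m-1})+W_mU_m,\qquad U_m=\psi_m(h_{m-1})\in\mathbb R^{k\times L},\tag{1}$$

and the loss is $\mathcal L(\theta)=\ell(h_M)$. Here $W_m\in\mathbb R^{n\times k}$. The differentiable maps $\chi_m,\psi_m$ are arbitrary. They may mix tokens and have parameters of their own, but they do not depend on $W_m$. We call $U_m$ the *features*, and call the network *residual* if every $\chi_m$ is the identity.

A pre-norm transformer has this form in two ways:

- A whole layer is one block. Then $\chi_m$ is the attention sublayer, including its skip connection, and $W_m$ is the second feed-forward matrix.
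- Each sublayer is one residual block, and $W_m$ is its output projection.

An output bias can be included in $\chi_m$ or represented by a constant feature. For a set $I\subseteq\{1,\dots,k\}$, we write $W_I$ for the columns of $W$ in $I$ and $U_I$ for the rows of $U$ in $I$.

### 2.2 In-Place SGD and Checkpointing

The task is to replace $\theta\in\mathbb R^d$ by $\theta-\eta\nabla\mathcal L(\theta)$ in the same memory. Let $\delta_m=\partial\mathcal L/\partial h_m$. The IP-SGD routine Backward$(m,h_{m-1},\delta_m)$ returns $\delta_{m-1}$ and updates the trainable parameters of block $m$.

Let $S_0$ and $T_0$ bound the workspace and time needed to evaluate one block and run Backward on it. For a transformer with memory-efficient attention [8], $S_0=O(nL)$, and both quantities have the same order as in inference. The embedding and output head are handled as in IP-SGD, at a cost independent of depth.

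Backward needs the states $h_{M-1},\dots,h_0$ in reverse order. Binomial checkpointing supplies them with $s$ stored states and $t$ forward sweeps when $M\le\binom{s+t}{s}$ [12]. Each stored state costs $nL$ numbers.

### 2.3 Major Observations

**The input and output of a block make some weights redundant.** Suppose that $U_m$ has rank $L$, and choose $L$ independent rows $I$. Then (1) gives

$$W_{m,I}=\big(h_m-\chi_m(h_{m-1})-W_{m,I^c}U_{m,I^c}\big)\,U_{m,I}^{-1}.\tag{2}$$

**The redundant weights occupy exactly the space of one state.** Both $W_{m,I}$ and $h_{m-1}$ are $n\times L$ matrices. Replacing the first by the second loses no information as long as $h_m$ is available. The block thus becomes reversible on the pair of weights and state, even if $h_{m-1}\mapsto h_m$ is many-to-one.

## 3 Oryx

### 3.1 Algorithm Overview

Let Pivots$(U)$ be a maximal set of independent rows of $U$, found by a fixed Gaussian elimination rule. Algorithm 1 gives Oryx for features of rank $L$.

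```
Algorithm 1: Oryx
Input: parameters θ, state h = h_0, learning rate η
 1: for m = 1, ..., M do
 2:     X ← χ_m(h);  U ← ψ_m(h);  h⁺ ← X + W_m U;  I ← Pivots(U)
 3:     discard columns I of W_m; shift the others to the right
 4:     write h into the first L columns of W_m;  h ← h⁺
 5: δ ← ∇ℓ(h)
 6: for m = M, ..., 1 do
 7:     h⁺ ← h;  h ← first L columns of W_m
 8:     X ← χ_m(h);  U ← ψ_m(h);  I ← Pivots(U)
 9:     shift the kept columns back to the positions outside I
10:     recover columns I from equation (2)
11:     δ ← Backward(m, h, δ)
```

The state is always written to the first $L$ columns, so even the pivot indices need not be stored. Appendix A extends the algorithm to other ranks.

### 3.2 Theoretical Analysis

We state the results informally here. Appendix C contains the formal statements and proofs.

**Theorem 3.1 (Informal).** *If every $U_m$ has rank $L$, Oryx performs the exact SGD step with workspace $O(S_0)$ and time $O(MT_0)$. For a GPT-style transformer, almost every learning rate and almost every initialization, the rank condition holds throughout every SGD run whose minibatches have at most $k$ tokens.*

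*Remark 1.* The iterates are those of SGD. Under smoothness and bounded variance, the expected squared gradient norm at a random iterate is therefore $O(T^{-1/2})$, with no explicit dependence on $d$ [10]. For a pretrained GPT-style model, one arbitrarily small Gaussian perturbation gives a suitable initialization almost surely.

When the rank is smaller than $L$, the weights can still hold part of each checkpoint. We call the number of entries kept outside the weights its *price*.

**Theorem 3.2 (Informal).** *If $M\le\binom{s+t}{s}$, the exact step can be performed in time $O((t+1)MT_0)$, with workspace $O(S_0)$ plus the price of $s$ checkpoints. The price is at most $n(L-r)$ if all features have rank at least $r$. It is $O(L\min\{n,L\})$ for every residual network.*

**Theorem 3.3 (Informal).** *These prices are optimal. Fix a feature rank $r<L$ and put*

$$\rho=\min\{n,r\}(L-r).$$

*Suppose that an exact black-box algorithm has workspace $S$ and averages about $t/2$ calls per block, where $2t<\min\{\rho,nr\}$. Then, even if it overwrites the weights,*

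$$M<2\binom{\lfloor S/\rho\rfloor+t+1}{t}.$$

*Remark 2.* For $r\ge n$, the two prices are both $n(L-r)$. For $L\le n$, taking $r=\lfloor L/2\rfloor$ matches the worst-case price up to a constant.

*Remark 3.* Addax treats its length threshold as a hyperparameter. For exact black-box steps at inference memory, these theorems identify a threshold at the feed-forward width. In OPT-13B this width is $20{,}480$, while the longest sequence reported in [16] has $739$ tokens.

### 3.3 Further Discussions on Finite Precision

The storage scheme uses only copies, field operations and zero tests. It does not pack several numbers into the digits of one.

**Rounding does not corrupt the recovered states.** Line 7 reads a stored copy of $h_{m-1}$. The recovered states are therefore bit-identical to those of the forward pass. Only line 10 is affected by rounding, and its error depends on that block alone.

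**The weights can also be recovered exactly.** In fixed-point arithmetic it suffices to retain $\lceil\log_2(2+\kappa_m)\rceil$ low-order bits of each discarded weight, where $\kappa_m$ measures the conditioning of (2). Proposition C.10 gives the precise statement.

## 4 Conclusion, Broader Impact, and Limitations

Once an optimizer may write to the weights, exact backpropagation needs neither a reversible architecture nor workspace that grows with depth. This holds for generic GPT-style transformers up to as many tokens as the feed-forward width. Beyond that length, black-box algorithms must pay for the excess tokens. Since the weights are restored before they are updated, the method also applies to frozen weights and adapter training.

**Limitations.** The results are theoretical, and we report no experiments.

- The main theorems assume exact arithmetic. The extra bits in Proposition C.10 grow with depth, and we do not bound $\kappa_m$ for trained models.
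- For $L\le k$, a state is no larger than a weight matrix. The unbounded gain over checkpointing is in workspace, and the gain in total memory is at most a constant factor.
- We do not prove the rank condition for ReLU or gated feed-forward layers, such as those of OPT and Llama. The algorithm detects rank loss, and Theorem 3.2 applies regardless.
- The lower bound concerns exact steps with black-box nonlinearities.

**Future works.** It remains open whether finite-precision weights can be restored exactly with constant time and workspace overhead, and whether the specific structure of attention allows longer sequences.

## References

1. D. Ahmed and E. Oyallon. Know what you need: Efficient activation checkpointing. arXiv:2611.09614, 2026.
2. M. Beecken, J. Mittmann, and N. Saxena. Algebraic independence and blackbox identity testing. *Information and Computation*, 2013.
3. H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. *STOC*, 2014.
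4. A. Chakrabarti and B. Moseley. Backprop with approximate activations for memory-efficient network training. *NeurIPS*, 2019.
5. T. Chan, J. I. Munro, and V. Raman. Selection and sorting in the "restore" model. *SODA*, 2014.
6. T. Chen, B. Xu, C. Zhang, and C. Guestrin. Training deep nets with sublinear memory cost. arXiv:1604.06174, 2016.
7. J. Cook, S. Ghentiyala, I. Mertz, E. Pyne, and N. Sheffield. The structure of in-place space-bounded computation. arXiv:2510.12005, 2025.
8. T. Dao, D. Fu, S. Ermon, A. Rudra, and C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. *NeurIPS*, 2022.
9. C. Dwork, M. Naor, and H. Wee. Pebbling and proofs of work. *CRYPTO*, 2005.
10. S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optimization*, 2013.
11. A. Gomez, M. Ren, R. Urtasun, and R. Grosse. The reversible residual network: Backpropagation without storing activations. *NeurIPS*, 2017.
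12. A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.
13. A. Griewank and A. Walther. Algorithm 799: Revolve. *ACM Trans. Mathematical Software*, 2000.
14. N. Kitaev, Ł. Kaiser, and A. Levskaya. Reformer: The efficient transformer. *ICLR*, 2020.
15. D. Krylov, A. Karamzade, and R. Fox. Moonwalk: Inverse-forward differentiation. *AISTATS*, 2026.
16. Z. Li, X. Zhang, P. Zhong, Y. Deng, M. Razaviyayn, and V. Mirrokni. Addax: Utilizing zeroth-order gradients to improve memory efficiency and performance of SGD for fine-tuning language models. arXiv:2410.06441, 2024.
17. K. Lv et al. Full parameter fine-tuning for large language models with limited resources. arXiv:2306.09782, 2023.
18. D. Maclaurin, D. Duvenaud, and R. Adams. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.
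19. S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
20. G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.
21. K. Panchal, S. Choudhary, Y. Brun, and H. Guan. Memory savings at what cost? A study of alternatives to backpropagation. *ICML*, 2026.
22. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
23. G. Zhang, J. P. Lewis, and W. B. Kleijn. On exact bit-level reversible transformers without changing architectures. arXiv:2407.09093, 2024.

## A More Discussion on Oryx

We maintain a state register $H$ and two operations, defined for $a<c$.

- **Push$(a,c)$** starts with $H=h_a$ and blocks $a+1,\dots,c$ intact. It sets $H=h_c$, may overwrite weights in those blocks, and keeps a record in the workspace.
- **Pop$(a,c)$** starts with $H=h_c$ and that record. It restores the blocks, sets $H=h_a$, and deletes the record.

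Lemmas C.2 and C.3 implement these operations. We use them in Griewank's binomial schedule [12].

```
Algorithm 2: Reverse(a, b, s, t)      requires 1 ≤ b − a ≤ binom(s+t, s)
1: if b = a + 1 then
2:     if b = M then evaluate h_M from H and set δ ← ∇ℓ(h_M)
3:     δ ← Backward(b, H, δ);  return
4: c ← a + min{ b − a − 1, binom(s+t−1, s) }
5: Push(a, c);  Reverse(c, b, s−1, t)
6: Pop(a, c);   Reverse(a, c, s, t−1)
```

## B Discussion on Related Works

**Exact gradients with less memory.** Checkpointing [6, 12, 13] is the closest general method. Its optimality theorem concerns schedules that store whole states outside the weights, so it does not cover Oryx. Reversible networks [11, 14] use special layers. BDIA [23] keeps the inference architecture but changes the network used in training. Moonwalk [15] reconstructs cotangents from right inverses of layer Jacobians, after obtaining the input cotangent by a reverse pass with stored residuals or by many forward-mode passes. To our knowledge, no earlier method attains constant time and workspace overhead for generic unmodified transformers. Retaining low-order bits to undo rounding is an idea from [18], also used in [23].

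**Approximate gradients.** Zeroth-order methods [16, 19], compressed activations [4] and approximate recomputation [1] save resources by changing the update. Panchal et al. [21] compare zeroth-order and forward-mode methods with checkpointing.

**In-place computation.** Modifying occupied memory and later restoring it is the principle behind catalytic computation [3] and the restore model [5]; see also [7]. Our contribution is to obtain the space from the layer equation, at constant time overhead.

**Proof techniques.** Extracting a pebbling from an oracle transcript goes back to [9]. We use transcendence degree in place of bit counting and account for writable weights. The analyticity argument in Theorem C.6 follows the method used in [20] to prove injectivity. Its Vandermonde step is classical [22].

## C Theoretical Results and Proofs

### C.1 List of Assumptions

**Assumption C.1.** Blocks are deterministic and share no parameters. We have $n\le k=O(n)$, $S_0\ge kL$ and $T_0\ge nkL$. Except in Proposition C.10, a register holds one real number and arithmetic is exact.

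The upper bounds are unchanged if $k$ varies between blocks within this range.

### C.2 Useful Lemmas

**Lemma C.2.** *Let $r=\operatorname{rank}U_c$. Push$(a,c)$ and Pop$(a,c)$ can each be performed in time $O((c-a)T_0)$ and temporary workspace $O(S_0)$, with a record of $n(L-r)+1$ numbers.*

*Proof.* To push, keep a copy of $h_a$, compute $h_c$, and let $I=\mathrm{Pivots}(U_c)$. Discard $W_{c,I}$ and shift the remaining columns to the right, preserving their order. Write the first $r$ columns of $h_a$ in the freed positions. Record $r$ and the other $L-r$ columns of $h_a$.

To pop, reassemble $h_a$. Blocks $a+1,\dots,c-1$ are intact, so we can recompute $h_{c-1}$, $U_c$ and $I$. Return the kept columns to their original positions. The matrix $U_{c,I}$ has full row rank and hence a right inverse $Z$. By (1),

$$W_{c,I}=\big(h_c-\chi_c(h_{c-1})-W_{c,I^c}U_{c,I^c}\big)Z.$$

Elimination and the matrix products take $O(kLr+nkL)=O(T_0)$ operations and $O(kL)$ workspace. ∎

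The next construction spreads a checkpoint over several blocks and needs no assumption on rank.

**Lemma C.3.** *For a residual network with $L\le n$, the same time and temporary workspace suffice with a record of at most $L^2+L+1$ numbers.*

*Proof.* List the columns of $W_{a+1},\dots,W_c$ in order as $w_1,\dots,w_q$. List the corresponding feature rows as $u_1^\top,\dots,u_q^\top$. Then

$$h_c-h_a=\sum_{i=1}^q w_iu_i^\top.\tag{3}$$

Call $i$ *late* if $u_i\notin\operatorname{span}\{u_j:j>i\}$. The late rows are independent, so there are at most $L$ of them. By downward induction, each $u_j$ lies in the span of the late rows with index at least $j$.

Let $B$ be the matrix of late rows. Let $Z$ be a right inverse of $B$, computed by a fixed rule, with columns $z_i$ indexed by the late indices. For each late $i$,

$$u_i^\top z_i=1,\qquad u_j^\top z_i=0\quad\text{for all }j>i.\tag{4}$$

*Push.* Compute $h_c$ while maintaining the late rows of the list seen so far. Appending rows cannot make an old non-late row late, and deleting non-late rows preserves the span of every suffix. After each block it therefore suffices to run greedy elimination, from last to first, on the new rows and the previous late rows. This costs $O((k+L)L^2)=O(T_0)$ per block.

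By (3), the rows of $h_c-h_a$ lie in the row space of $B$. Thus $h_c-h_a=CB$ for $C=(h_c-h_a)Z$. Overwrite the late columns $w_i$ with the columns of $C$. Record $B$, the late indices and their number.

*Pop.* Read $C$ and compute $h_a=h_c-CB$. Run forward from $h_a$, maintaining the partial sum

$$y=h_a+\sum_{j<i}w_ju_j^\top.$$

At the start of a block, $y$ is its input, from which we compute its features. At a late index $i$, equations (3) and (4) give

$$(h_c-y)z_i=\sum_{j\ge i}w_j\,u_j^\top z_i=w_i.$$

Each missing column is therefore restored just before it is needed. Each column costs $O(nL)$ operations. ∎

For a word over an ordered alphabet, let $\nu_\tau(a)$ be the first position at or after $\tau$ that holds the letter $a$, or $\infty$ if there is none. A *descent at $\tau$* is a pair of consecutive letters $a<a'$ of the alphabet with $\nu_\tau(a')<\nu_\tau(a)$. Restricting to a subalphabet cannot increase the number of descents, because each new descent spans an old one.

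**Lemma C.4.** *Let $s\ge-1$ and $t\ge0$. Suppose that each letter of $\{1,\dots,N\}$ occurs at most $t$ times in a word, and that letter $i$ occurs at position $\tau_i$, where $\tau_N<\dots<\tau_1$. If there are at most $s$ descents at every position up to $\tau_1$, then*

$$N+1\le\binom{s+t+1}{t}.$$

*Proof.* We use induction on $s+t$. The claim holds for $N=0$, which is forced if $s=-1$ or $t=0$. Otherwise, let $j\ge1$ be the largest letter such that, at some position $\sigma\le\tau_j$, there is no descent among $1,\dots,j$.

Then $\nu_\sigma(1)\le\dots\le\nu_\sigma(j)\le\tau_j$, so every letter below $j$ occurs before $\tau_j$. The suffix after $\tau_j$, restricted to those letters, satisfies the hypotheses with $(s,t-1)$. Hence $j\le\binom{s+t}{t-1}$.

If $j<N$, maximality gives a descent among $1,\dots,j+1$ at every position up to $\tau_{j+1}$. The word restricted to $j+1,\dots,N$ then satisfies the hypotheses with $(s-1,t)$. Hence $N-j+1\le\binom{s+t}{t}$, which also holds if $j=N$. Adding the two bounds proves the claim. ∎

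### C.3 Analysis of Oryx with Features of Full Rank

**Theorem C.5.** *Under Assumption C.1, let $r_m=\operatorname{rank}U_m$. The exact SGD step can be performed in time $O(MT_0)$ and workspace*

$$O(S_0)+(n+2)\sum_{m=1}^M(L-r_m).$$

*If every $r_m=L$, Algorithm 1 does so in workspace $O(S_0)$.*

*Proof.* Using Lemma C.2, run Push$(m-1,m)$ for $m=1,\dots,M$. When $r_m<L$, put the record on a stack, tagged with $m$. It has $n(L-r_m)+2\le(n+2)(L-r_m)$ entries. When $r_m=L$, keep nothing, since the absence of a record identifies this case.

Compute $\delta_M$. For $m=M,\dots,1$, run Pop$(m-1,m)$ and then Backward. By induction, step $m$ starts with $h_m$ and $\delta_m$ in the workspace. Pop recovers $h_{m-1}$ and the original $W_m$, so Backward applies the correct update and returns $\delta_{m-1}$. Temporary workspace is reused between blocks. If all ranks equal $L$, this procedure is Algorithm 1. ∎

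A *GPT-style transformer* has learned token and position embeddings, pre-norm causal multi-head attention, GELU feed-forward layers with biases, and cross-entropy loss. We take $n\ge2$ and a positive LayerNorm stabilizer. Each layer is one block. A minibatch is represented with one column per distinct prefix, since equal prefixes have equal states.

**Theorem C.6.** *For a GPT-style transformer and all but countably many $\eta$, the following holds for Lebesgue-almost every $\theta_0$. Along every SGD run from $\theta_0$ whose minibatches have $L\le k$ columns, every $U_m$ has rank $L$ at every step.*

*Proof.* All states and losses are real-analytic in $\theta$, and a nonzero real-analytic function vanishes only on a null set. Fix a minibatch and a layer $m$. Let $y_1,\dots,y_L$ be the normalized inputs to its feed-forward sublayer.

*Step 1: the $y_i$ can be made distinct.* Consider distinct prefixes $x,x'$. Make all earlier layers the identity by setting their output matrices and biases to zero. Give LayerNorm unit gain and zero bias, and fix a nonzero vector $v$ with mean zero. Then $\mathrm{LN}(cv)=g(c)v$, where

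$$g(c)=\frac{c}{\sqrt{c^2\|v\|^2/n+\epsilon_{\mathrm{LN}}}}.$$

The function $g$ is strictly increasing, $g(0)=0$, and $g(1)<g(2)<2g(1)$. It suffices to make the two states after attention different multiples of $v$.

If the lengths or last tokens differ, switch attention off. Set one distinguishing position or token embedding to $v$ and all others to zero. The states are then $v$ and $0$.

Otherwise, choose a position $j$ with $x_j\ne x'_j$. Set the embeddings of position $j$ and token $x_j$ to $v$, and all others to zero. Use zero queries and biases, and identity value and output maps. Attention now averages the normalized embeddings of the prefix. Their sum is $(g(2)+q\,g(1))v$ for $x$ and $q'g(1)v$ for $x'$, with integers $q,q'$. These sums differ, while the lengths and skip connections agree.

Thus each $\|y_i-y_j\|^2$ with $i\ne j$ is a nonzero analytic function. Some parameter value therefore makes all the $y_i$ distinct.

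*Step 2: the features can have rank $L$.* Let $\sigma$ be GELU, and suppose that $\sum_i c_i\sigma(w^\top y_i+b)=0$ for all $w,b$. Choose $w$ so that the numbers $a_i=w^\top y_i$ are distinct. Replace $w$ by $\lambda w$ and differentiate $j$ times at $\lambda=0$ to get

$$\sigma^{(j)}(b)\sum_i c_ia_i^j=0\qquad\text{for all }b\text{ and }j\ge0.$$

Since $\sigma$ is not a polynomial, all these sums vanish. The Vandermonde matrix is invertible, so $c=0$. The vectors $(\sigma(w^\top y_i+b))_{i\le L}$ therefore span $\mathbb R^L$, and we can choose $L\le k$ neurons that give independent rows.

It follows that $\det(U_m^\top U_m)$ is a nonzero analytic function. Taking a union over layers and the countably many minibatches gives a null set $\mathcal N$ outside which all the rank conditions hold.

*Step 3: SGD avoids $\mathcal N$.* For a minibatch $\mathcal B$, let $\Phi_{\mathcal B}(\theta)=\theta-\eta\nabla\mathcal L(\theta;\mathcal B)$. The polynomial $\eta\mapsto\det D\Phi_{\mathcal B}(0)$ equals $1$ at $\eta=0$. Exclude its finitely many roots for each $\mathcal B$.

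Each $\Phi_{\mathcal B}$ is then a local diffeomorphism outside a null set, so preimages of null sets are null. The preimages of $\mathcal N$ under all finite compositions of these maps form a countable union of null sets. Every $\theta_0$ outside this union has the stated property. ∎

### C.4 Analysis of Oryx with Features of Arbitrary Rank

**Theorem C.7.** *Under Assumption C.1, let $M\le\binom{s+t}{s}$. Starting with $H=h_0$, Reverse$(0,M,s,t)$ performs the exact SGD step in time $O((t+1)MT_0)$ and workspace $O(S_0)+s(\pi+O(1))$. Here we may take*

1. *$\pi=n(L-r)$ if every $U_m$ has rank at least $r\ge0$;*
2. *$\pi=L^2+L$ if the network is residual and $L\le n$.*

*Proof.* We use induction on $b-a$. Suppose that $H=h_a$, that blocks $a+1,\dots,b$ are intact, and that $\delta=\delta_b$ if $b<M$. We claim that Reverse$(a,b,s,t)$ updates these blocks correctly, touches no others, and ends with $H=h_a$ and $\delta=\delta_a$. We also claim that it keeps at most $s$ records at once and includes each block in at most $t$ pushes.

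The case $b=a+1$ is immediate. Otherwise $s,t\ge1$, and Pascal's identity gives

$$1\le c-a\le\binom{s+t-1}{s},\qquad 1\le b-c\le\binom{s+t-1}{s-1}.$$

Both recursive calls are therefore valid. The first does not touch the blocks changed by Push, and it ends with $H=h_c$ and $\delta=\delta_c$. Pop then establishes the conditions for the second call.

At most $1+(s-1)$ records are kept during the first call, and at most $s$ during the second. A block up to $c$ is in at most $1+(t-1)$ pushes, and a later block is in at most $t$. This proves the claim.

The second call is a tail call, so $O(s+1)$ indices suffice for control. Lemmas C.2 and C.3 now give the two bounds. ∎

### C.5 A Lower Bound for Algorithms That Overwrite the Weights

A *black-box algorithm* has $d+S$ real registers. The first $d$ initially hold the weights and must finally hold the SGD iterate. The others start at zero, and all are writable. The algorithm may copy registers, load constants, perform field operations and branch on signs. It may also read $h_0$ and evaluate $\ell$ and $\nabla\ell$. These steps are free, and its discrete control state is unrestricted.

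A *block call* returns one of

$$\psi_m(h),\qquad D\psi_m(h)\,x,\qquad D\psi_m(h)^\top v,$$

with arguments and results held in registers. A randomized algorithm is a distribution over such programs. On residual networks, this model includes Oryx, checkpointing, forward mode and finite differences.

**Theorem C.8.** *Let $M\ge2$, $1\le r\le k$, $r<L$ and $\eta\ne0$. Put $\rho=\min\{n,r\}(L-r)$, and let $t$ be a positive integer with $2t<\min\{\rho,nr\}$. Suppose that a black-box algorithm makes at most $t(M-1)/2$ block calls. Suppose also that it succeeds with probability at least $1/2$ on every smooth residual network whose maps $\psi_m$ take values of rank $r$. Then*

$$M<2\binom{s+t+1}{t},\qquad s=\lfloor S/\rho\rfloor.$$

We use the Jacobian criterion [2]: over a field of characteristic zero, the transcendence degree of a finite family of polynomials equals the rank of its Jacobian over the field of rational functions.

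*Proof.*

**Step 1: a random network.** Let $p=\min\{n,r\}$. For $G\in\mathbb R^{p\times(L-r)}\cong\mathbb R^\rho$, define $\Gamma(G)\in\mathbb R^{k\times L}$ as follows. It has $I_r$ in its upper left corner, $G$ in the first $p$ rows of its last $L-r$ columns, and zeros elsewhere. Its rank is always $r$. Let $\Pi$ extract the entries in the position of $G$.

Draw the following with independent standard Gaussian entries: the weights $W_m$, matrices $G_m$, linear maps $J_m:\mathbb R^{n\times L}\to\mathbb R^\rho$, and $\delta_M$. Put

$$h_0=0,\qquad h_m=h_{m-1}+W_m\Gamma(G_m),\qquad \ell(h)=\langle\delta_M,h\rangle.$$

Let $\omega$ be a smooth function that equals $1$ near the origin and $0$ outside the unit ball. For $\gamma>0$, define

$$\psi_m(h)=\Gamma\Big(\omega\big((h-h_{m-1})/\gamma\big)\,\big(G_m+J_m(h-h_{m-1})\big)\Big).$$

These maps are held fixed, and the only parameters are the $W_m$. Let $A_m$ consist of the first $p$ columns of $W_m$. It has rank $p$ almost surely. For every $\gamma$, the SGD iterate $W'$ is given by

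$$v_m=\Pi(W_m^\top\delta_m),\qquad \delta_{m-1}=\delta_m+J_m^\top v_m,\qquad W'_m=W_m-\eta\,\delta_m\Gamma(G_m)^\top.\tag{5}$$

The map $\delta_m\mapsto v_m$ multiplies the last $L-r$ columns by $A_m^\top$, so it is surjective. The map $\delta_m\mapsto\delta_{m-1}$ is almost surely invertible, since its determinant is a polynomial that equals $1$ at $J_m=0$.

A call to block $m$ is a *hit* if its argument $h$ equals $h_{m-1}$. Consider an ideal oracle that answers hits correctly and answers all other calls as if $\psi_m$ were the constant $\Gamma(0)$. Stop the ideal run if it exceeds the call budget.

This run has finitely many misses, each at positive distance from the relevant $h_{m-1}$. It therefore agrees with the true run with probability tending to $1$ as $\gamma\to0$. Hence the ideal run succeeds with probability at least $1/2$. We fix a deterministic program in the distribution that succeeds with positive probability, and study its ideal run.

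**Step 2: blocks must be completed in reverse order.** A derivative hit at block $m$ reveals $J_mx$ or $J_m^\top v$ for some $x$ or $v$. Let $X_m$ and $V_m$ be the spans of the vectors $x$ and $v$ used so far. Call block $m$ *open* if it has had at most $t$ hits and $v_m\notin V_m$. Almost surely every $v_m$ is nonzero, so all blocks start open.

We claim that, almost surely, whenever a block $m\ge2$ is open:

- every block $j<m$ with at most $t$ hits is open;
- the registers assigned to $W_1$ do not hold $W_1'$.

Fix $m$ and a step of the run. Condition on all random data except $J_m$, and on all answers so far. This determines the registers, the spans, the hit counts and $v_m$. The answers are adaptively chosen linear observations of the Gaussian matrix $J_m$. Its conditional law is therefore that of a fixed matrix plus

$$P_{V_m^\perp}\,Z\,P_{X_m^\perp},$$

where $Z$ is standard Gaussian and the outer factors are orthogonal projections.

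If $m$ is open, (5) shows that $\delta_{m-1}$ is a nondegenerate Gaussian on an affine subspace of codimension at most $t$. The same holds for every $\delta_j$ with $j<m$, because the intervening maps are invertible and fixed by the conditioning.

Thus $v_j$ is a nondegenerate Gaussian on an affine space of dimension at least $\rho-t>t$. It lies in a given subspace of dimension at most $t$ with probability zero. Also, $\delta\mapsto\delta\Gamma(G_1)^\top$ has rank $nr>t$, so the law of $W_1'$ has no atoms. A countable union over blocks and steps proves the claim.

Let $\mathcal Q$ be the set of blocks in $\{2,\dots,M\}$ with at most $t$ hits in the whole run. The call budget gives $|\mathcal Q|\ge(M-1)/2$. At the end of a successful run, none of these blocks is open. Each $m\in\mathcal Q$ therefore ceases to be open at some hit $\tau_m$ to that block. By the claim,

$$\tau_m<\tau_j\qquad\text{whenever }j<m\text{ are both in }\mathcal Q.\tag{6}$$

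**Step 3: each descent needs $\rho$ extra registers.** Let $K_0$ be the countable field generated by $\eta$ and the program's constants. Almost surely, the Gaussian entries are algebraically independent over $K_0$. Fix a successful run with this property and those established above.

Form the word that lists the blocks hit, in order. At a position $\tau$, its descents are indexed by

$$P=\{m<M:\nu_\tau(m+1)<\nu_\tau(m)\}.$$

Let $K$ be generated over $K_0$ by the entries of $\delta_M$, of all $J_m$, and of the $G_m$ with $m\notin P$. Let $F$ be generated over $K$ by the register contents just before hit $\tau$. Then

$$\operatorname{trdeg}_K F\le d+S.\tag{7}$$

We show by induction that all later register contents lie in $F$. This is immediate for free operations, misses, derivative hits, and value hits at blocks outside $P$. Consider a value hit at $m\in P$. Its argument $h_{m-1}$ has entries in $F$. By the definition of $P$, block $m+1$ has already been hit at or after $\tau$, so $h_m$ also has entries in $F$.

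The first $p$ columns of $h_m-h_{m-1}$ are $A_m$, and its last $L-r$ columns are $A_mG_m$. Since $A_m$ has full column rank, $G_m$ has entries in $F$. So does the answer $\Gamma(G_m)$, which completes the induction.

In particular, $F$ contains the entries of $W'$ and of every $h_m$ with $m\in P$. Consider the map

$$\big(W,(G_m)_{m\in P}\big)\longmapsto\big(W',(h_m)_{m\in P}\big).$$

It is polynomial over $K$, and its $d+\rho|P|$ arguments are algebraically independent over $K$.

Regard its Jacobian minors as polynomials over $K_0$ in all the Gaussian entries, and specialize $\delta_M$ to zero. Then $W'=W$, and $h_m$ does not depend on $G_j$ for $j>m$. The Jacobian is therefore block triangular. Its diagonal blocks are the identity and the injective maps $G\mapsto[\,0\;\;A_mG\,]$.

Some minor of size $d+\rho|P|$ is thus a nonzero polynomial. By algebraic independence, it remains nonzero at the drawn entries. The Jacobian criterion gives

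$$\operatorname{trdeg}_K F\ge d+\rho|P|.$$

Together with (7), this proves $|P|\le s$.

**Step 4: counting.** Restrict the word to $\mathcal Q$. Each letter occurs at most $t$ times, (6) supplies the decreasing subsequence, and Step 3 bounds the descents by $s$. Lemma C.4 gives

$$\frac{M+1}{2}\le|\mathcal Q|+1\le\binom{s+t+1}{t}.\qquad∎$$

**Corollary C.9.** *Under Assumption C.1, let $S_0=O(nL)$, and allow workspace $CnL$ for a sufficiently large constant $C$. Define the overhead on residual networks as the optimal worst-case number of block calls divided by $M$.*

1. *For features of full rank and $L\le k$, the overhead is $O(1)$ at every depth.*
2. *For features of full rank and $L\ge(1+\epsilon)k$, where $0<\epsilon\le1$, the overhead is $\Omega(\min\{M^c,\epsilon nk\})$ with $c=1/(1+C+C/\epsilon)$.*
3. *For arbitrary features, along sequences with $L\le n$ and $L\to\infty$, the overhead is bounded if and only if $M\le(2n/L)^{O(1)}$.*

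*Proof.* Part 1 is Theorem C.5.

For part 2, take $r=k$ in Theorem C.8. Then $\rho=n(L-k)\ge\epsilon nk$ and $s\le C(1+1/\epsilon)$. Since $\binom{s+t+1}{t}\le(t+1)^{s+1}$, either $2t\ge\epsilon nk$ or $t+1>(M/2)^c$.

For sufficiency in part 3, use Theorem C.7(2) with $s=\lceil n/L\rceil$. For each fixed positive integer $q$, there is a fixed $t$ with $\binom{s+t}{s}\ge(2s)^q$ for all $s\ge1$. Indeed, $t=q+1$ works for all large $s$, and increasing $t$ covers the finitely many others.

For necessity, take $r=\lfloor L/2\rfloor$. Then $\rho\ge L^2/5$ and $s\le5Cn/L$. Any fixed $t$ eventually satisfies the hypothesis of Theorem C.8, which gives $M<2(s+2)^t$. ∎

### C.6 Analysis of Oryx in Fixed-Point Arithmetic

Suppose that states and weights have the same word length and lie on grids with spacings $\varepsilon_h$ and $\varepsilon_w$. The routines for $\chi_m$, $\psi_m$ and Pivots are deterministic. The forward pass accumulates (1) and rounds once to the state grid, without overflow. Write $\|\cdot\|_1$ for the largest absolute column sum.

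**Proposition C.10.** *Suppose that every selected matrix $U_{m,I}$ is $L\times L$ and invertible, and that line 10 is evaluated to entrywise accuracy $\varepsilon_w/2$. Put*

$$\kappa_m=(\varepsilon_h/\varepsilon_w)\,\|U_{m,I}^{-1}\|_1.$$

*Then Algorithm 1 recovers every state exactly, and every discarded weight of block $m$ to within $(1+\kappa_m)\varepsilon_w/2$. If it retains the lowest $\beta_m=\lceil\log_2(2+\kappa_m)\rceil$ bits of each discarded weight, it can produce a result bit-identical to IP-SGD with the same Backward routine.*

*Proof.* States are recovered by copying. The features and pivots are recomputed before the block is updated, so they also equal their forward values.

Let $R$ be the rounding error in $h_m$. Its entries have magnitude at most $\varepsilon_h/2$. The right side of (2) equals $W_{m,I}+RU_{m,I}^{-1}$, whose entries differ from the true weights by at most $\kappa_m\varepsilon_w/2$. Adding the evaluation error gives the first bound.

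Distinct grid points with the same lowest $\beta_m$ bits are at least $2^{\beta_m}\varepsilon_w>(1+\kappa_m)\varepsilon_w$ apart. The true weight is therefore the unique point within the error bound that has the retained bits. After this correction, each call to Backward has the same inputs as in IP-SGD. ∎
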